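\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eqdef}{\coloneqq}
\newcommand{\algname}[1]{{\sf #1}}
\newcommand{\Exp}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\rms}{\mathrm{rms}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\low}{low}
\DeclareMathOperator{\up}{up}
\DeclareMathOperator{\cl}{cl}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{\bf Accelerated Federated Learning under Arbitrary Participation:\\ Algorithm, Theory and a Lower Bound for Every Schedule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
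\maketitle

\begin{abstract}
The accelerated communication complexity of \algname{ProxSkip} and its descendants rests on the premise that all clients, or a fresh random sample of them, answer in every round. We drop this premise and determine, up to a logarithmic factor, the best rate attainable under {\em any given schedule} of absences and delays. The rate is governed by one number $\theta$: the length of a shortest path through time, where a stretch missed by a fraction $\alpha$ of the $M$ clients costs $1/\sqrt{\alpha}$. For smooth, convex and arbitrarily heterogeneous losses, our method \algname{WaitSkip} has error $\cO(\log M/\theta^2)$, and it needs no advance knowledge of the schedule. Conversely, for every schedule there is a problem on which all span-based methods have error $\Omega(1/\theta^2)$, even with unlimited local training. Each of these bounds is attained by some schedule. In the strongly convex case we find the optimal exponent of linear convergence within a factor $\cO(\sqrt{\log M})$. For clients of different speeds the convex rate is sharp up to a constant: training time is proportional to the {\em root mean square} of the response times, which can be smaller than their maximum by a factor of order $\sqrt{M}$.
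\end{abstract}

\tableofcontents

\section{Introduction}

In {\em federated learning} (FL), a server trains a model on data that never leave the clients \citep{FedAvg}. The clients are not under the server's control. They differ in speed, lose their connection, and stay away for unpredictable periods. Their availability also tends to be correlated with the data they hold \citep{Kairouz,Eichner}.

The theory of communication acceleration has little to say about this. \algname{ProxSkip} \citep{ProxSkip} needs every client in every round. \citet{PSVR} added variance reduction to it, and handled missing clients by sampling them at random below a layer of permanently available hubs. We study what can be achieved when participation is neither guaranteed nor random.

\subsection{Formalism}

We consider the problem
\begin{equation}\label{eq:P}
\min_{x\in\R^d} F(x)\eqdef f(x)+r(x),\qquad f(x)\eqdef\frac1M\sum_{i=1}^M f_i(x),
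\end{equation}
where $M\ge2$, client $i$ owns $f_i$, and the regularizer $r$ is known to the server. No similarity among the functions $f_i$ is assumed.

\subsection{Schedules}

Time runs in steps $t=1,2,\dots$. A {\em job} is a triple $(i,s,t)$ with $s\le t$: client $i$ reads the server's state at the start of step $s$, and its answer reaches the server during step $t$. The server may update its state at the end of each step. A {\em schedule} is an arbitrary set of jobs. This covers three familiar situations, and any mixture of them.
\begin{itemize}
\item[(a)] {\bf Partial participation.} All jobs have $s=t$, and each step has its own set of active clients.
\item[(b)] {\bf Stragglers.} Jobs last several steps, so answers refer to outdated models.
\item[(c)] {\bf Unreliable hubs.} Whole groups of clients are delayed or disappear together.
\end{itemize}
The linear part of $f_i$ is unrestricted, so nothing can be guaranteed until every client has answered once. We therefore include a preliminary step $0$ with the jobs $(i,0,0)$ for all $i$.

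\section{Four Approaches to Absent Clients}

Let $\kappa$ be the condition number. Call an interval of steps a {\em sweep} if it contains a complete job of every client, and let $N_T$ be the largest number of disjoint sweeps in $\{1,\dots,T\}$. Table~\ref{tab:1} summarizes the guarantees.

\begin{table}[t]
\centering\small
\caption{Guarantees after $T$ steps of a fixed schedule in the strongly convex case. The exponent $\theta_T^\kappa$ is defined in \eqref{eq:theta}, and $c,C>0$ are absolute constants.}\label{tab:1}
\begin{tabular}{lll}
\toprule
{\bf Approach} & {\bf Error} & {\bf Selected methods}\\
\midrule
1. Waiting & $\exp(-cN_T/\sqrt\kappa)$ & \algname{ProxSkip}, \algname{ProxSkip-VR}\\
2. Sampling & requires a random schedule & \algname{5GCS}, \algname{TAMUNA}\\
3. Reusing & $\exp(-cN_T/\kappa)$ & \algname{DAve-RPG}\\
4. Forecasting & $\exp(-c\,\theta_T^\kappa/\sqrt{\log M})$ & \algname{WaitSkip} {\bf [Theorem~\ref{thm:upper}]}\\
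\midrule
Lower bound & $\exp(-C\theta_T^\kappa)$ & all span-based methods {\bf [Theorem~\ref{thm:lower}]}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Approach 1: Waiting}
A synchronous method can be run at one round per sweep. This gives $\cO(\sqrt\kappa\log\frac1\varepsilon)$ sweeps, which is optimal among span-based methods under full participation \citep{AS}. To our knowledge, waiting has been the only route to acceleration under general schedules. It allows a single late client to halt training.

\subsection{Approach 2: Sampling}
Acceleration survives when the active clients are drawn afresh at random, as in \algname{5GCS} \citep{5GCS} and \algname{TAMUNA} \citep{TAMUNA}. These analyses use the distribution of the cohort. They do not apply when availability depends on the data.

\subsection{Approach 3: Reusing}
The server can substitute the last answer of an absent client. This idea underlies incremental aggregated gradients \citep{Blatt}, \algname{DAve-RPG} \citep{DAve} and \algname{MIFA} \citep{MIFA}; see also \citet{WangJi} and \citet{FOCUS} for arbitrary participation. The resulting rates are not accelerated.

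A related line of work finds optimal time complexities for parallel stochastic methods \citep{TR}, including under time-varying speeds \citep{Tyurin}. With heterogeneous data, the slowest worker multiplies the deterministic term of those bounds. There, only the average loss is assumed smooth, so one worker may carry all of the curvature. We use the assumption of \algname{ProxSkip}, that each $f_i$ is smooth.

\subsection{Approach 4: Forecasting}
We let each job evaluate gradients at a few forecasts of {\em future} iterates, with geometrically growing horizons. The longer a client stays away, the longer the horizon on which the server draws.

Several ingredients are borrowed. The averaging scheme is that of \citet{AT}, viewed as optimistic prediction as in \citet{Cutkosky}. Proximal terms centered at block averages come from gradient sliding \citep{Lan,LO}, which \citet{KB} nest recursively for several functions. In those works the algorithm decides when each gradient is computed. Dyadic covers of time are standard in online learning \citep{Daniely}, and our waiting rule refines the uniform staleness bound of \citet{SSP}. The lower bounds adapt the chain of \citet{Nesterov}, split among clients as in \citet{AS} and \citet{WS}.

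\section{WaitSkip: A General Acceleration Framework for Arbitrary Schedules}

We address the following question.
\begin{quote}{\em Given a schedule, what is the best convergence rate it permits, and can one method attain this rate without knowing the schedule in advance?}\end{quote}

\subsection{Standard assumptions}

\begin{assumption}[Convexity and $L$-smoothness]\label{as:1}
Each $f_i$ is convex and has an $L$-Lipschitz gradient. The function $r$ is proper, closed and convex. The starting point $x_0\in\operatorname{dom}r$ satisfies $\|x_0-x_\star\|\le R$ for some minimizer $x_\star$ of $F$.
\end{assumption}

\begin{assumption}[$\mu$-convexity]\label{as:2}
The function $r$ is $\mu$-strongly convex, and $\kappa\eqdef L/\mu\ge1$.
\end{assumption}

Assumption~\ref{as:1} is in force throughout, and we write $F_\star\eqdef F(x_\star)$. If the $f_i$ are $\mu$-strongly convex, Assumption~\ref{as:2} is obtained by moving $\frac\mu2\|x\|^2$ into $r$.

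\subsection{Measuring the length of a schedule}

For integers $0\le t<t'$, let $\alpha(t,t')$ be the fraction of clients that have no complete job within the steps $t+1,\dots,t'-1$. In particular, $\alpha(t,t+1)=1$. A {\em path} is a sequence of integers $0=t_0<t_1<\dots<t_P=T+1$. Writing $\alpha_j\eqdef\alpha(t_{j-1},t_j)$ and $1/0=\infty$, we define
\begin{equation}\label{eq:theta}
\theta_T\eqdef\min_{\text{paths}}\sum_{j=1}^P\frac1{\sqrt{\alpha_j}},
\qquad
\theta_T^\kappa\eqdef\min_{\text{paths}}\sum_{j=1}^P\ln\left(1+\frac1{\sqrt{\kappa\alpha_j}}\right).
\end{equation}
One should read $\theta_T$ as the number of synchronous rounds the schedule is worth. Lemma~\ref{lem:length} shows that
\[
N_T+1\le\theta_T\le\sqrt M\,(N_T+1).
\]
Full participation has $\theta_T=T+1$. Now suppose only that, for every $h\ge1$, every window of $h$ steps is missed by at most a fraction $1/h^2$ of the clients. An edge spanning $h+1$ steps then costs at least $\max\{1,h\}$, so $\theta_T\ge(T+1)/2$. Such a schedule is as good as full participation up to a constant, although each sweep may take about $\sqrt M$ steps.

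\subsection{The framework}

We call the server's updates {\em ticks} and number them $k=1,2,\dots$. Tick $k$ produces a point $z_k$. With $a_k\eqdef2k-1$, the model after $k$ ticks is
\[
x_k\eqdef\frac1{k^2}\sum_{j=1}^k a_jz_j.
\]

Fix a finite set of lengths $\ell$, all powers of two. For $n\ge1$, the {\em block} $B=(\ell,n)$ is the set of ticks $\{(n-1)\ell+1,\dots,n\ell\}$. Its weight and its average are
\[
a_{\ell,n}\eqdef\sum_{k\in B}a_k,\qquad \bar z_{\ell,n}\eqdef\frac1{a_{\ell,n}}\sum_{k\in B}a_kz_k.
\]
We set $\bar z_{\ell,n}\eqdef x_0$ for $n\le0$. The {\em forecast} for $B$ is $y_{\ell,n}\eqdef x_0$ if $n\le3$, and otherwise
\begin{equation}\label{eq:forecast}
y_{\ell,n}\eqdef\frac{(n-3)^2}{n^2}\,x_{(n-3)\ell}+\left(1-\frac{(n-3)^2}{n^2}\right)\bar z_{\ell,n-3}.
\end{equation}
This point is known after tick $(n-3)\ell$. It would equal $x_{n\ell}$ if the next three block averages were all equal to $\bar z_{\ell,n-3}$. We also use $B$ as a subscript in place of $\ell,n$.

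For each client, the ticks are partitioned into blocks, called the {\em tiles} of that client. Tiles may have different lengths, and one gradient serves a whole tile. If $B_i(k)$ is the tile of client $i$ that contains $k$, then tick $k$ is
\begin{equation}\label{eq:tick}
\begin{aligned}
g_k&\eqdef\frac1M\sum_{i=1}^M\nabla f_i\bigl(y_{B_i(k)}\bigr),\\
z_k&\eqdef\arg\min_z\left\{\langle g_k,z\rangle+r(z)+\sum_\ell\frac{w_\ell}{2a_{\ell,\lceil k/\ell\rceil}}\bigl\|z-\bar z_{\ell,\lceil k/\ell\rceil-1}\bigr\|^2\right\}.
\end{aligned}
\end{equation}
Here the parameters $w_\ell\ge0$ are not all zero. A tick costs one evaluation of the proximity operator of $r$.

Each quadratic term damps the motion of the block averages at one time scale, which keeps the forecasts at that scale accurate. The costs of the scales simply add up.

\begin{theorem}[Arbitrary tilings]\label{thm:frame}
Let $K$ be a power of two, and suppose that every client has a tile ending at $K$. Suppose that each block of length $\ell$ is a tile of at most a fraction $\lambda_\ell$ of the clients. If $w_\ell\ge144L\ell^2\lambda_\ell$ for all $\ell$, then
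\[
F(x_K)-F_\star\le\frac{R^2}{2K^2}\sum_\ell w_\ell.
\]
\end{theorem}

Algorithm~\ref{alg:1} chooses the tiles as the schedule unfolds. Let $\low(k)$ be the largest power of two dividing $k$, with $\low(0)\eqdef\infty$. Let $\up(h)$ be the smallest power of two that is at least $\max\{h,1\}$. Each answer is stamped with the number of ticks made when its job started. The {\em age} of client $i$ is $k-\nu_i$, where $\nu_i$ is the largest stamp received from it. The server ticks only if
\begin{equation}\label{eq:rule}
\frac1M\,\#\{i:\ k-\nu_i\ge h\}\le\frac1{h^2}\qquad\text{for all integers }h\ge1.
\end{equation}

\begin{algorithm}[t]
\caption{\algname{WaitSkip}}\label{alg:1}
\begin{algorithmic}[1]
\STATE {\bf Parameters:} $x_0$, $J\eqdef1+\lceil\frac12\log_2M\rceil$, lengths $\ell\in\{1,2,4,\dots,2^{J-1}\}$, $w_\ell\eqdef576L$
\STATE Collect $\nabla f_i(x_0)$ in step $0$, and set $k=0$ and $\nu_i=0$ for all $i$
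\FOR{$t=1,2,\dots,T$}
\STATE A client that starts a job reads $y_{\ell,\lfloor k/\ell\rfloor+j}$ for all $\ell$ and $j=1,2,3$. Its answer consists of its gradients at these points, stamped with $k$
\STATE Receive answers, and keep for each client $i$ the one with the largest stamp $\nu_i$
\IF{\eqref{eq:rule} holds}
\STATE For each client $i$ whose tiles cover exactly $\{1,\dots,k\}$, open the tile $\{k+1,\dots,k+\ell\}$ with $\ell=\min\{\low(k),\up(k-\nu_i)\}$, and record its gradient
\STATE Set $k=k+1$ and compute $z_k$ by \eqref{eq:tick} \hfill $\diamond$ Skip the wait for the others
\ENDIF
\ENDFOR
\STATE {\bf Output:} $x_K$, where $K$ is the largest power of two not exceeding $k$
\end{algorithmic}
\end{algorithm}

Under Assumption~\ref{as:2}, we restart the method every $K=\up(72\sqrt{J\kappa})$ ticks. Epoch $q=0,1,\dots$ starts from an {\em anchor} $x^{(q)}$, with $x^{(0)}=x_0$. Every job also returns the gradient at the anchor that was current when the job started. The {\em lag} of client $i$ is $q-q_i$, where $x^{(q_i)}$ is the latest anchor at which its gradient has been received. An epoch has two phases.
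\begin{itemize}
\item[(a)] Wait until, for every integer $g\ge1$, at most a fraction $32^{-g}/\kappa$ of the clients have lag at least $g$. This is tested when the anchor is formed, and then at the end of each step.
\item[(b)] For the rest of the epoch, replace the loss of each client with positive lag by the linear function $\langle\nabla f_i(x^{(q_i)}),\cdot\rangle$, and treat its age as zero. Make $K$ ticks of Algorithm~\ref{alg:1} from $x^{(q)}$, ignoring stamps from earlier epochs. Set $x^{(q+1)}\eqdef x_K$.
\end{itemize}
The output is the latest anchor.

\subsection{Main results}

\begin{theorem}[Upper bound]\label{thm:upper}
For every schedule and every $T\ge1$, the output $\hat x$ of \algname{WaitSkip} after $T$ steps satisfies
\[
F(\hat x)-F_\star\le\frac{1152\,JLR^2}{\theta_T^2}.
\]
Under Assumption~\ref{as:2}, the output of the restarted method satisfies
\[
\|\hat x-x_\star\|^2\le4\exp\left(-\frac{\theta_T^\kappa}{106\sqrt J}\right)R^2.
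\]
Each job computes at most $3J+1=\cO(\log M)$ gradients.
\end{theorem}

The method is deterministic, so the theorem also holds when an adversary chooses the schedule while watching the run.

For the converse we use a span model in the spirit of \citet{AS}. Let $x_0=0$. For a subspace $V$, let $\cl_i(V)$ be the smallest subspace that contains $V$ and is closed under $\nabla f_i$, $\prox_{\gamma f_i}$ and $\prox_{\gamma r}$ for all $\gamma>0$. Put $V_{-1}\eqdef\{0\}$. Let $V_t$ be the smallest subspace that is closed under all $\prox_{\gamma r}$, contains $V_{t-1}$, and contains $\cl_i(V_{s-1})$ for every job $(i,s,t)$.

A method is {\em span-based} if its output after $T$ steps lies in $V_T$. Such a method may be randomized, know the whole schedule, take any number of local steps, and send any number of vectors.

\begin{theorem}[Lower bound]\label{thm:lower}
Fix any schedule, $T\ge1$ and $L,R>0$. There is a quadratic problem satisfying Assumption~\ref{as:1} on which every span-based method has
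\[
F(\hat x)-F_\star\ge\frac{LR^2}{96\,\theta_T^2}.
\]
For every $\kappa\ge1$, there is a quadratic problem satisfying Assumptions~\ref{as:1} and~\ref{as:2} on which every span-based method has
\[
\|\hat x-x_\star\|^2\ge\frac1{6000}\exp\left(-35\,\theta_T^\kappa\right)R^2.
\]
\end{theorem}

Thus foresight and unlimited local training together can improve on \algname{WaitSkip} by at most a factor $\cO(\sqrt{\log M})$ in the effective number of rounds. The hard problem is chosen after the schedule, which is how the model expresses correlation between availability and data. Cohorts drawn independently of the data can allow faster rates.

\section{Clients of Different Speeds: The Root Mean Square Law}

Suppose that a job on client $i$ takes $\tau_i\in\{1,2,\dots\}$ steps, and that the server may start one whenever the client is idle. Let
\[
\tau_{\max}\eqdef\max_i\tau_i,\qquad \tau_{\rms}\eqdef\left(\frac1M\sum_{i=1}^M\tau_i^2\right)^{1/2}.
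\]

\subsection{Matching bounds}

\begin{theorem}\label{thm:rms}
Let $T\ge2\tau_{\max}$.
\begin{itemize}
\item[(i)] The iteration \eqref{eq:tick} can be run with one gradient per job so that, after $T$ steps,
\[
F(\hat x)-F_\star\le\frac{1152\,\tau_{\rms}^2LR^2}{T^2}.
\]
\item[(ii)] There is a quadratic problem satisfying Assumption~\ref{as:1} on which every span-based method, however it schedules its jobs, has
\[
F(\hat x)-F_\star\ge\frac{\tau_{\rms}^2LR^2}{2160\,T^2}.
\]
\end{itemize}
\end{theorem}

Under Assumption~\ref{as:2}, restarting (i) gives the time complexity $\cO((\tau_{\max}+\tau_{\rms}\sqrt\kappa)\log\frac1\varepsilon)$. Waiting gives $\cO(\tau_{\max}\sqrt\kappa\log\frac1\varepsilon)$.

Under full participation, accelerated gradient descent matches Theorem~\ref{thm:lower}. The next result shows that the logarithm in the convex bound of Theorem~\ref{thm:upper} cannot be removed either.

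\begin{corollary}[The logarithm is necessary]\label{cor:log}
Let $\tau_i=\lceil\sqrt{M/i}\rceil$, let every client work without pauses, and let $T\ge2\tau_{\max}$. Then every span-based method has worst-case error $\Omega(LR^2\log M/\theta_T^2)$.
\end{corollary}

\subsection{Variance reduction and total cost}

\citet{PSVR} proposed charging for local work as well as for communication. We extend their cost model to unequal clients. Let $f_i=\frac1m\sum_{j=1}^mf_{ij}$, with each $f_{ij}$ convex and $L$-smooth. A job that computes $b$ sample gradients on client $i$ now takes $\lceil\tau_i+\delta_ib\rceil$ steps, where $\delta_i>0$.

\begin{theorem}[\algname{SVRG} estimator]\label{thm:vr}
Let Assumption~\ref{as:2} hold. Put $\ell_i\eqdef\up(2\tau_i+4\delta_i)$, and let $J'$ be the number of distinct values among the $\ell_i$. With \algname{SVRG} estimators and restarts, the iteration \eqref{eq:tick} reduces the expected suboptimality by a factor $\varepsilon\in(0,\frac12]$ in time
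\[
\cO\left(\left(\max_i(\tau_i+\delta_im)+(\tau+\delta)_{\rms}\sqrt\kappa+\frac{J'\delta_{\max}\kappa}M\right)\log\frac1\varepsilon\right).
\]
\end{theorem}

For identical clients with $\tau_i=1$, the bracket is of order $\sqrt\kappa+\delta(m+\sqrt\kappa+\kappa/M)$, as for accelerated minibatch \algname{SVRG} \citep{Nitanda}. The corresponding cost of \algname{ProxSkip-VR} with minibatch size one is $\sqrt\kappa+\delta(m+\kappa)$. The new content of Theorem~\ref{thm:vr} is the dependence on unequal speeds. We do not claim that its last term is optimal.

\section{Limitations}

The lower bounds concern span-based methods. In the strongly convex case, a factor $\sqrt{\log M}$ separates the two exponents. Algorithm~\ref{alg:1} uses exact gradients, and it sends $\cO(\log M)$ vectors per job and stores as many per client. We have not optimized the constants, and we report no experiments.

\clearpage
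\appendix
\part*{Appendix}

\section{Basic Facts}

\subsection{Bregman divergence and $L$-smoothness}
Let $D_\phi(x,y)\eqdef\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle$. If $\phi$ is convex and $L$-smooth, then \citep[Theorem 2.1.5]{Nesterov}
\begin{equation}\label{eq:smooth}
\frac1{2L}\|\nabla\phi(x)-\nabla\phi(y)\|^2\le D_\phi(x,y)\le\frac L2\|x-y\|^2.
\end{equation}
Since $-\nabla f(x_\star)\in\partial r(x_\star)$, we also have $D_f(x,x_\star)\le F(x)-F_\star$.

\subsection{Three-point inequality}
Let $\phi$ be convex, let $\gamma_j\ge0$, and let $z$ minimize $\phi+\sum_j\frac{\gamma_j}2\|\cdot-c_j\|^2$. This function is $(\sum_j\gamma_j)$-strongly convex, so for every $u$,
\begin{equation}\label{eq:three}
\phi(z)-\phi(u)\le\sum_j\frac{\gamma_j}2\left(\|u-c_j\|^2-\|u-z\|^2-\|z-c_j\|^2\right).
\end{equation}

\subsection{Path lengths}
Let $\Delta(t)$ and $\Delta^\kappa(t)$ be the two minima in \eqref{eq:theta}, taken over paths from $0$ to $t$. Thus $\Delta(0)=\Delta^\kappa(0)=0$, $\theta_T=\Delta(T+1)$ and $\theta_T^\kappa=\Delta^\kappa(T+1)$.

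\begin{lemma}\label{lem:length}
The functions $\Delta$ and $\Delta^\kappa$ are nondecreasing, and $N_T+1\le\theta_T\le\sqrt M(N_T+1)$.
\end{lemma}
\begin{proof}
Take a path whose last edge is $(t',t+1)$. If $t'=t$, delete this edge. Otherwise replace it by $(t',t)$, which does not decrease $\alpha$. This proves monotonicity.

A path of finite length has an interior vertex in every sweep. It therefore has at least $N_T+1$ edges, each of cost at least $1$. For the upper bound, let $t_j$ be the first $t\le T$ for which $\{t_{j-1}+1,\dots,t\}$ is a sweep, or $T+1$ if there is none. This path has at most $N_T+1$ edges, each with $\alpha\ge1/M$.
\end{proof}

\section{Analysis of the Framework}

\subsection{Main lemma}

For later use we allow inexact gradients. Suppose that \eqref{eq:tick} uses $\nabla f_i(y_B)+\xi_{i,B}$ on the tile $B$ of client $i$. Let $S_B$ be the set of clients that have $B$ as a tile, and define
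\[
\xi_B\eqdef\frac1M\sum_{i\in S_B}\xi_{i,B},\qquad v_{\ell,n}\eqdef\bar z_{\ell,n}-\bar z_{\ell,n-1}.
\]

\begin{lemma}\label{lem:main}
Let $K$ and $\lambda_\ell$ be as in Theorem~\ref{thm:frame}. For any choice of the parameters $w_\ell$,
\begin{align*}
K^2\bigl(F(x_K)-F_\star\bigr)\le{}&\frac{R^2}2\sum_\ell w_\ell-\sum_B\frac{w_\ell-144L\ell^2\lambda_\ell}2\|v_B\|^2\\
&-\sum_B\frac{a_B}M\sum_{i\in S_B}D_{f_i}(x_\star,y_B)+\sum_Ba_B\langle\xi_B,x_\star-\bar z_B\rangle,
\end{align*}
where $B=(\ell,n)$ ranges over the blocks contained in $\{1,\dots,K\}$.
\end{lemma}

\begin{proof}
Put $A_k\eqdef k^2$ for $k\ge0$ and $A_k\eqdef0$ for $k<0$, so that $A_kx_k=\sum_{j\le k}a_jz_j$ for $k\ge0$.

\paragraph{STEP 1 (One tile).}
Let $B=\{p+1,\dots,p'\}$ be a tile of client $i$, and let $\hat f\eqdef f_i(y_B)+\langle\nabla f_i(y_B),\cdot-y_B\rangle$. By \eqref{eq:smooth}, and because $\hat f$ is affine,
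\[
A_{p'}f_i(x_{p'})\le A_p\hat f(x_p)+a_B\hat f(\bar z_B)+\frac L2A_{p'}\|x_{p'}-y_B\|^2.
\]
Convexity gives $\hat f(x_p)\le f_i(x_p)$. Moreover,
\[
\hat f(\bar z_B)=f_i(x_\star)-D_{f_i}(x_\star,y_B)+\langle\nabla f_i(y_B),\bar z_B-x_\star\rangle.
\]
The terms $A_pf_i(x_p)$ telescope over the tiles of client $i$. We average over $i$ and add Jensen's inequality $A_Kr(x_K)\le\sum_ka_kr(z_k)$. This yields
\begin{align}
K^2\bigl(F(x_K)-F_\star\bigr)\le{}&\sum_{k=1}^Ka_k\bigl(\langle g_k,z_k-x_\star\rangle+r(z_k)-r(x_\star)\bigr)+\frac L2\sum_B\lambda_\ell A_{n\ell}\|x_{n\ell}-y_B\|^2\notag\\
&-\sum_B\frac{a_B}M\sum_{i\in S_B}D_{f_i}(x_\star,y_B)+\sum_Ba_B\langle\xi_B,x_\star-\bar z_B\rangle.\label{eq:s1}
\end{align}

\paragraph{STEP 2 (Each scale telescopes separately).}
By \eqref{eq:three}, the $k$-th term of the first sum in \eqref{eq:s1} is at most
\[
\sum_\ell\frac{w_\ell}2\,\frac{a_k}{a_{\ell,n}}\left(\|x_\star-\bar z_{\ell,n-1}\|^2-\|x_\star-z_k\|^2-\|z_k-\bar z_{\ell,n-1}\|^2\right),\qquad n=\lceil k/\ell\rceil.
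\]
Fix $\ell\le K$, so that $\ell$ divides $K$. The weights $a_k/a_{\ell,n}$ sum to one over the block $(\ell,n)$. By Jensen's inequality, this block contributes at most
\[
\frac{w_\ell}2\left(\|x_\star-\bar z_{\ell,n-1}\|^2-\|x_\star-\bar z_{\ell,n}\|^2-\|v_{\ell,n}\|^2\right).
\]
A length $\ell>K$ contributes at most $w_\ell R^2/2$ in total, because $A_K\le a_{\ell,1}$. Hence the first sum in \eqref{eq:s1} is at most
\begin{equation}\label{eq:s2}
\frac{R^2}2\sum_\ell w_\ell-\sum_B\frac{w_\ell}2\|v_B\|^2.
\end{equation}

\paragraph{STEP 3 (Forecast errors).}
Set $a_{\ell,n}=0$ for $n\le0$, and note that $v_{\ell,n}=0$ for such $n$. The definition of the forecast gives, for every $n\ge1$,
\[
A_{n\ell}(x_{n\ell}-y_{\ell,n})=\sum_{n'=n-2}^na_{\ell,n'}(\bar z_{\ell,n'}-\bar z_{\ell,n-3})=\sum_{j=1}^3\bigl(A_{n\ell}-A_{(n-j)\ell}\bigr)v_{\ell,n-j+1}.
\]
We have $0\le A_{n\ell}-A_{(n-j)\ell}\le2jn\ell^2$. By the Cauchy--Schwarz inequality,
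\[
A_{n\ell}\|x_{n\ell}-y_{\ell,n}\|^2\le4\ell^2\left(\sum_{j=1}^3j\|v_{\ell,n-j+1}\|\right)^2\le24\ell^2\sum_{j=1}^3j\|v_{\ell,n-j+1}\|^2.
\]
Summing over $n\le K/\ell$, we get
\begin{equation}\label{eq:s3}
\sum_nA_{n\ell}\|x_{n\ell}-y_{\ell,n}\|^2\le144\ell^2\sum_n\|v_{\ell,n}\|^2.
\end{equation}
Substituting \eqref{eq:s2} and \eqref{eq:s3} into \eqref{eq:s1} proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:frame}}
Apply Lemma~\ref{lem:main} with $\xi_B=0$, and drop the two nonpositive terms.\qed

\section{Analysis of WaitSkip}

\subsection{Lemma for the tiles}

\begin{lemma}\label{lem:tiles}
In Algorithm~\ref{alg:1}:
\begin{itemize}
\item[(i)] every tile is a block of length at most $2^{J-1}$, and its gradient is available when it is opened;
\item[(ii)] each block of length $\ell$ is a tile of at most a fraction $4/\ell^2$ of the clients;
\item[(iii)] every client has a tile ending at each power of two reached by the counter.
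\end{itemize}
Consequently, $F(x_K)-F_\star\le288JLR^2/K^2$ at every such power of two $K$.
\end{lemma}

\begin{proof}
(i) A tile opened at counter $k$ has a length $\ell$ dividing $k$, so it is the block $(\ell,k/\ell+1)$. When \eqref{eq:rule} holds, no age exceeds $\sqrt M$. Hence $\ell\le\up(\sqrt M)=2^{J-1}$.

We claim that a client's age is at most $2\low(k)$ whenever one of its tiles is opened at counter $k$. This is true at $k=0$. Suppose it is true at $k$. Stamps never decrease, so the age grows by at most $\ell$ before the next tile is opened, at counter $k+\ell$. There are two cases.
\begin{itemize}
\item If $\ell=\low(k)$, the current age is at most $2\ell$. The next one is at most $3\ell$, and $\low(k+\ell)\ge2\ell$.
\item If $\ell<\low(k)$, then $\ell=\up(k-\nu_i)$, so the current age is at most $\ell$. The next one is at most $2\ell$, and $\low(k+\ell)=\ell$.
\end{itemize}
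This proves the claim. In both cases $k-2\ell\le\nu_i\le k$, and therefore
\[
\lfloor\nu_i/\ell\rfloor+1\le k/\ell+1\le\lfloor\nu_i/\ell\rfloor+3.
\]
So the stored answer contains the required gradient. The answer from step $0$ is a valid answer with stamp $0$, since $y_{\ell,n}=x_0$ for $n\le3$.

(ii) All clients that use a given block open it at the same tick. If $\ell\ge2$, their ages exceed $\ell/2$ at that moment, and \eqref{eq:rule} applies. For $\ell=1$ there is nothing to prove.

(iii) The first tile has length one. If $0<k<K$ and $K$ is a power of two, then $k+\low(k)\le K$. Hence no tile contains both $K$ and $K+1$.

The last statement is Theorem~\ref{thm:frame} with $\lambda_\ell=4/\ell^2$ and $w_\ell=576L$.
\end{proof}

\subsection{Lemma for the waiting times}

The next lemma says that every wait is explained by a short edge of the schedule.

\begin{lemma}\label{lem:clock}
Consider a run of Algorithm~\ref{alg:1}, or of phase (b) of an epoch, that starts at the end of step $t_0$. Let tick $k$ be made at the end of step $t_k$. Then
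\[
\Delta(t_k)\le\Delta(t_0)+k,\qquad\Delta^\kappa(t_k)\le\Delta^\kappa(t_0)+k/\sqrt\kappa.
\]
\end{lemma}

\begin{proof}
We show that for each $k\ge1$ there is $h\in\{1,\dots,k\}$ with $\alpha(t_{k-h},t_k)\ge1/h^2$. The two costs of such an edge are at most $h$ and $\ln(1+h/\sqrt\kappa)\le h/\sqrt\kappa$, so the lemma follows by induction on $k$.

If $t_k=t_{k-1}+1$, take $h=1$. Otherwise \eqref{eq:rule} failed at the end of step $t_k-1$, when the counter was $k-1$. So for some $h\ge1$, more than a fraction $1/h^2$ of the clients had $\nu_i\le k-1-h$. Stamps are nonnegative, hence $h\le k-1$. Any job that starts after step $t_{k-h}$ carries a stamp of at least $k-h$. None of these clients can therefore have completed such a job by step $t_k-1$, and $\alpha(t_{k-h},t_k)>1/h^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Add the jobs $(i,t,t)$ for all $i$ and all $t>T$. This changes neither the output nor $\theta_T$ and $\theta_T^\kappa$, and it makes every wait finite.

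\paragraph{STEP 1 (Convex case).}
Let $k$ be the number of ticks in the first $T$ steps. All ages are zero at the end of step $1$, so $k\ge1$. They are zero again at the end of step $T+1$, so $t_{k+1}=T+1$. Lemma~\ref{lem:clock} gives $\theta_T\le k+1\le2K$. The first bound now follows from Lemma~\ref{lem:tiles}.

\paragraph{STEP 2 (Each epoch halves the distance).}
We prove by induction that $\|x^{(q)}-x_\star\|\le R_q\eqdef2^{-q}R$. Let $\tilde F$ be the objective in phase (b) of epoch $q$, and let $\tilde x$ be its minimizer. Let $S$ be the set of clients whose losses were replaced. Then
\[
\frac1M\sum_{i\in S}\left(\nabla f_i(x^{(q_i)})-\nabla f_i(x_\star)\right)\in\partial\tilde F(x_\star).
\]
Strong convexity of $\tilde F$, the induction hypothesis and the test in phase (a) give
\[
\|\tilde x-x_\star\|\le\frac L\mu\sum_{g\ge1}\frac{32^{-g}}\kappa\,2^gR_q=\frac{R_q}{15}.
\]
The server knows the gradients of all losses in $\tilde F$ at $x^{(q)}$, so Lemma~\ref{lem:tiles} applies to $\tilde F$. Since $K\ge72\sqrt{J\kappa}$,
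\[
\|x^{(q+1)}-\tilde x\|^2\le\frac{576J\kappa}{K^2}\|x^{(q)}-\tilde x\|^2\le\frac19\left(\frac{16}{15}R_q\right)^2.
\]
Thus $\|x^{(q+1)}-x_\star\|\le\frac{19}{45}R_q\le R_{q+1}$.

\paragraph{STEP 3 (Counting epochs).}
Let $x^{(q)}$ be formed at the end of step $\sigma_q$, with $\sigma_0=0$. Let phase (a) of epoch $q$ end at step $\sigma_q'$. Put $C_0\eqdef2+K/\sqrt\kappa\le146\sqrt J$. We prove by induction that $\Delta^\kappa(\sigma_q)\le qC_0$.

Suppose that $\sigma_q'>\sigma_q$. Then the test failed at the end of step $\sigma_q'-1$, for some $g\in\{1,\dots,q\}$. A client with lag at least $g$ at that moment has completed no job that started after step $\sigma_{q-g+1}$. Hence $\alpha(\sigma_{q-g+1},\sigma_q')\ge32^{-g}/\kappa$, and this edge costs at most $\ln(1+32^{g/2})\le2g$. Since $C_0\ge2$,
\[
\Delta^\kappa(\sigma_q')\le(q-g+1)C_0+2g\le qC_0+2.
\]
The same bound is trivial if $\sigma_q'=\sigma_q$. Lemma~\ref{lem:clock} now gives $\Delta^\kappa(\sigma_{q+1})\le(q+1)C_0$.

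If the output is $x^{(q)}$, then $\sigma_{q+1}\ge T+1$, so $\theta_T^\kappa\le(q+1)C_0$ by Lemma~\ref{lem:length}. Therefore
\[
\|\hat x-x_\star\|^2\le4^{-q}R^2\le4\cdot4^{-\theta_T^\kappa/(146\sqrt J)}R^2,
\]
and $(\ln4)/146\ge1/106$.\qed

\section{Proof of Theorem~\ref{thm:lower}}

Let $E_n$ be the span of the first $n$ coordinate vectors, with $E_0=\{0\}$. Fix an optimal path $t_0,\dots,t_P$ in \eqref{eq:theta}, for $\theta_T$ or for $\theta_T^\kappa$ as appropriate. The hard problem is a discretized string whose mesh follows this path.

\paragraph{STEP 1 (Links and their holders).}
Split the clients into two classes, each of size at least $M/3$. We build a list of {\em links}, each with a length and a set of holders.

Edge $j$ of the path gives a {\em main link} of length $1/\sqrt{\alpha_j}$. One class contains at least half of the clients counted by $\alpha_j$, and the counted clients in that class hold the link. Before the first main link, and between any two consecutive main links of the same class, insert a {\em spacer} of length $1$, held by the entire other class. In the strongly convex case only, append a final link of length $\sqrt\kappa$, held by the entire class opposite to that of the last main link.

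Number the links $0,\dots,d-1$. Let $h_n$ be the length of link $n$, and let $\beta_n$ be the fraction of clients that hold it. Then $\beta_n\ge1/(3h_n^2)$, and no client holds two consecutive links.

\paragraph{STEP 2 (The losses).}
Put $h_d\eqdef0$. For $x\in\R^d$ and $1\le n\le d$, define
\[
\pi_n\eqdef h_{n-1}+h_n,\qquad u_n\eqdef[x]_n/\sqrt{\pi_n},
\]
where $[x]_n$ is the $n$-th coordinate. Let $u_0\eqdef U$ be a positive constant. Set
\[
\psi_n(x)\eqdef\frac L{12h_n}(u_{n+1}-u_n)^2,\qquad f_i\eqdef\sum_{n\text{ held by }i}\frac{\psi_n}{\beta_n}.
\]
Then $f=\sum_n\psi_n$. The Hessian of $\psi_n$ has norm at most $\frac L{6h_n}\cdot\frac2{h_n}\le L\beta_n$. The terms of $f_i$ involve disjoint coordinates, so $f_i$ is convex and $L$-smooth. We take $r=0$ in the convex case and $r=\frac\mu2\|\cdot\|^2$ in the strongly convex case.

\paragraph{STEP 3 (The last coordinate is never reached).}
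If client $i$ does not hold link $n$, then $f_i$ is a function of the first $n$ coordinates plus a positive semidefinite quadratic form in the others. Hence $\cl_i(E_n)=E_n$.

Let $c_n$ be the first step $t$ with $V_t\not\subseteq E_n$, or $\infty$ if there is none. Then $0\le c_0\le c_1\le\cdots$. Suppose that $n\ge1$ and $c_n<\infty$. Some job $(i,s,c_n)$ has $\cl_i(V_{s-1})\not\subseteq E_n$, although $V_{s-1}\subseteq E_n$. So client $i$ holds link $n$. It then does not hold link $n-1$, which forces $V_{s-1}\not\subseteq E_{n-1}$, that is, $s>c_{n-1}$.

We deduce by induction on $j$ that $c_n\ge t_j$ when $n$ is the $j$-th main link. Indeed, $c_{n-1}\ge t_{j-1}$. A job of a holder that starts after step $t_{j-1}$ cannot end before step $t_j$, by the definition of $\alpha_j$. Since $t_P=T+1$, we obtain $V_T\subseteq E_{d-1}$. So every possible output has $u_d=0$.

\paragraph{STEP 4 (Convex case).}
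Let $H\eqdef\sum_nh_n$. There is at most one spacer per main link, so $H\le2\theta_T$. The minimizer has $u_n=U$ for all $n$, with $F_\star=0$ and $\|x_\star\|^2\le2HU^2$. Choose $U$ so that $\|x_\star\|=R$. If $u_d=0$, the Cauchy--Schwarz inequality gives
\[
F(x)=\frac L{12}\sum_n\frac{(u_{n+1}-u_n)^2}{h_n}\ge\frac{LU^2}{12H}\ge\frac{LR^2}{24H^2}\ge\frac{LR^2}{96\,\theta_T^2}.
\]

\paragraph{STEP 5 (Strongly convex case).}
Now let $u_n$ refer to the minimizer. Put
\[
\eta_n\eqdef h_n\sqrt{6/\kappa},\qquad \Pi\eqdef\prod_n(1+\eta_n),\qquad \varphi_n\eqdef\frac{u_n-u_{n+1}}{\eta_n}\quad(n<d),\qquad\varphi_d\eqdef0.
\]
The optimality conditions and the definition of $\varphi_n$ read
\[
\varphi_{n-1}=\varphi_n+(\eta_{n-1}+\eta_n)u_n,\qquad u_{n-1}=u_n+\eta_{n-1}\varphi_{n-1},\qquad1\le n\le d.
\]
Running this recursion down from $n=d$ shows that all $u_n$ and $\varphi_n$ are nonnegative multiples of $u_d$. Since $u_0=U>0$, we get $0<u_d\le\dots\le u_1\le U$. The recursion also gives
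\[
u_{n-1}+\varphi_{n-1}\le(1+\eta_{n-1})^2(1+\eta_n)(u_n+\varphi_n),
\]
so $U\le\Pi^3u_d$. As $\pi_d=\sqrt\kappa$, STEP 3 yields
\[
\|\hat x-x_\star\|^2\ge\pi_du_d^2\ge\sqrt\kappa\,U^2\,\Pi^{-6}.
\]
On the other hand,
\[
\|x_\star\|^2\le2U^2\sum_nh_n\le\sqrt\kappa\,U^2\sum_n\eta_n\le\sqrt\kappa\,U^2\,\Pi.
\]
Choosing $U$ so that $\|x_\star\|=R$, we obtain $\|\hat x-x_\star\|^2\ge\Pi^{-7}R^2$.

Each spacer is no longer than the main link after it, and $\ln(1+\sqrt6s)\le\sqrt6\ln(1+s)$ for $s\ge0$. Hence $\ln\Pi\le\ln(1+\sqrt6)+2\sqrt6\,\theta_T^\kappa$. It remains to note that $(1+\sqrt6)^7<6000$ and $14\sqrt6<35$.\qed

\section{Analysis for Clients of Different Speeds}

\subsection{Proof of Theorem~\ref{thm:rms}}

\paragraph{STEP 1 (Upper bound).}
Make one tick per step, and give client $i$ tiles of the fixed length $\ell_i\eqdef\up(\tau_i)$. Its first three tiles use $\nabla f_i(x_0)$. For $n>3$, the forecast $y_{\ell_i,n}$ is known after step $(n-3)\ell_i$. A job started in the next step ends by step $(n-2)\ell_i$. So the gradient arrives in time, and the jobs do not overlap.

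Let $\lambda_\ell$ be the fraction of clients with $\ell_i=\ell$, and put $w_\ell\eqdef144L\ell^2\lambda_\ell$. Then $\sum_\ell w_\ell\le576L\tau_{\rms}^2$. Let $K$ be the largest power of two not exceeding $T$. Since $K>T/2\ge\tau_{\max}$, every $\ell_i$ divides $K$. Theorem~\ref{thm:frame} gives (i) for $\hat x=x_K$.

For (ii), we may use the schedule that contains {\em all} jobs $(i,s,t)$ with $s\ge1$ and $t-s+1\ge\tau_i$, since adding jobs only enlarges $V_T$. We construct two problems and take the harder one.

\paragraph{STEP 2 (The slowest client).}
Every edge with $t'-t\le\tau_{\max}$ has $\alpha(t,t')\ge1/M$. Hence
\[
\theta_T\le\sqrt M\left(\frac T{\tau_{\max}}+1\right)\le\frac{3\sqrt M\,T}{2\tau_{\max}}.
\]
Theorem~\ref{thm:lower} then provides a problem with error at least
\begin{equation}\label{eq:lbA}
\frac{\tau_{\max}^2}M\cdot\frac{LR^2}{216\,T^2}.
\end{equation}

\paragraph{STEP 3 (All speeds at once).}
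For each power of two $\ell$, let $G_\ell\eqdef\{i:\ell\le\tau_i<2\ell\}$ and $\rho_\ell\eqdef|G_\ell|/M$. Call $\ell$ {\em shared} if $|G_\ell|\ge2$, and put
\[
Q\eqdef\sum_{\ell\text{ shared}}\rho_\ell\ell^2.
\]
Suppose that $Q>0$. Let $\ell_*\le\tau_{\max}$ be the largest shared length. Let $d$ be the smallest multiple of $\ell_*$ that is at least $2T+3\ell_*$, so that $d\le4T$.

For shared $\ell$ and $x\in\R^d$, let $u_{\ell,n}$ be the mean of the coordinates $(n-1)\ell+1,\dots,n\ell$. Set $u_{\ell,0}\eqdef U\eqdef R/\sqrt d$, and define
\[
\psi_{\ell,n}(x)\eqdef\frac{L\rho_\ell\ell}{12}(u_{\ell,n+1}-u_{\ell,n})^2,\qquad0\le n<d/\ell.
\]
The Hessian of this term has norm at most $L\rho_\ell/3$.

Split $G_\ell$ into two parts, each containing at least a third of it. Give the terms with even $n$ to one part and those with odd $n$ to the other. As before, $f_i$ is the sum of the terms that client $i$ holds, each divided by the fraction of all clients that hold it. The remaining losses and $r$ are zero. Then each $f_i$ is convex and $L$-smooth, and $F=\sum_{\ell,n}\psi_{\ell,n}$. The vector $(U,\dots,U)$ is a minimizer of norm $R$, and $F_\star=0$.

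The loss of a client in $G_\ell$ splits over disjoint groups of at most $2\ell$ consecutive coordinates, and only the first $\ell$ coordinates can carry a linear term. Thus $\cl_i(E_n)\subseteq E_{n+2\ell}$. After step $0$, a job of this client lasts at least $\ell$ steps. By induction, $V_t\subseteq E_{2t+2\ell_*}$ for all $t\le T$. Every possible output therefore has $u_{\ell,d/\ell}=0$ for all shared $\ell$. By the Cauchy--Schwarz inequality, its error is at least
\begin{equation}\label{eq:lbB}
\sum_{\ell\text{ shared}}\frac{L\rho_\ell\ell}{12}\cdot\frac{U^2\ell}d=\frac{QLR^2}{12d^2}\ge Q\cdot\frac{LR^2}{192\,T^2}.
\end{equation}

\paragraph{STEP 4 (Combining the two problems).}
The lengths with $|G_\ell|=1$ contribute at most $\frac43\tau_{\max}^2/M$ to $\sum_\ell\rho_\ell\ell^2$. Hence
\[
\tau_{\rms}^2\le4Q+\frac{16\,\tau_{\max}^2}{3M}\le10\max\left\{Q,\frac{\tau_{\max}^2}M\right\}.
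\]
The larger of \eqref{eq:lbA} and \eqref{eq:lbB} gives (ii).\qed

\subsection{Proof of Corollary~\ref{cor:log}}
Any $2\tau_i-1$ consecutive steps contain a complete job of client $i$. So a client counted by $\alpha(t,t+h)$ has $h/2<\tau_i\le2\sqrt{M/i}$, that is, $i<16M/h^2$. Such an edge costs at least $h/4$, and $\theta_T\ge(T+1)/4$. Moreover, $\tau_{\rms}^2\ge\sum_{i=1}^M1/i\ge\ln M$. The claim follows from Theorem~\ref{thm:rms}(ii).\qed

\subsection{Proof of Theorem~\ref{thm:vr}}

It suffices to halve the expected suboptimality within the time given by the bracket.

\paragraph{STEP 1 (The estimator).}
First collect all $\nabla f_i(x_0)$, which takes $\max_i\lceil\tau_i+\delta_im\rceil$ steps. Then make one tick per step, with tiles of length $\ell_i$, as in the proof of Theorem~\ref{thm:rms}(i). On tile $B$, client $i$ uses the estimator of \citet{SVRG},
\[
\nabla f_i(x_0)+\frac1{b_i}\sum_{p=1}^{b_i}\bigl(\nabla f_{ij_p}(y_B)-\nabla f_{ij_p}(x_0)\bigr),\qquad b_i\eqdef\left\lfloor\frac{\ell_i}{4\delta_i}\right\rfloor\ge\frac{\ell_i}{8\delta_i},
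\]
with fresh, independent and uniform indices $j_p$. Since $\tau_i+2b_i\delta_i\le\ell_i$, the job ends in time. The first three tiles need no job, because there $y_B=x_0$.

The samples for $B=(\ell,n)$ do not affect the iterates before the first tick of $B$. Conditionally on those iterates, which determine $y_B$ and $\bar z_{\ell,n-1}$, the errors $\xi_{i,B}$ are independent and centered. Inserting $\nabla f_{ij}(x_\star)$ and using \eqref{eq:smooth}, we see that their conditional variances are at most
\[
\frac{4L}{b_i}\bigl(D_{f_i}(x_\star,y_B)+D_{f_i}(x_0,x_\star)\bigr).
\]

\paragraph{STEP 2 (Absorbing the noise).}
Let $K\ge\max_i\ell_i$ be a power of two, and put $\omega\eqdef128KL\delta_{\max}/M$. Let $\lambda_\ell$ be the fraction of clients with $\ell_i=\ell$. For the $J'$ lengths in use, take $w_\ell\eqdef144L\ell^2\lambda_\ell+\omega$. Since $\bar z_B=\bar z_{\ell,n-1}+v_B$ and $a_B\le2K\ell$, Young's inequality gives
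\begin{align*}
\Exp{a_B\langle\xi_B,x_\star-\bar z_B\rangle-\frac\omega2\|v_B\|^2}&\le\frac{a_B^2}{2\omega}\Exp{\|\xi_B\|^2}\\
&\le\frac{a_B}{4M}\sum_{i\in S_B}\Exp{D_{f_i}(x_\star,y_B)+D_{f_i}(x_0,x_\star)}.
\end{align*}
The terms $D_{f_i}(x_\star,y_B)$ are absorbed by the negative terms in Lemma~\ref{lem:main}. The other terms sum to $\frac14K^2D_f(x_0,x_\star)\le\frac14K^2(F(x_0)-F_\star)$. Taking $R^2=2(F(x_0)-F_\star)/\mu$, we obtain
\[
\Exp{F(x_K)-F_\star}\le\left(\frac14+\frac{144\kappa\,\ell_{\rms}^2}{K^2}+\frac{128J'\kappa\,\delta_{\max}}{MK}\right)\bigl(F(x_0)-F_\star\bigr).
\]
The factor is at most $\frac12$ for some $K=\cO(\max_i\ell_i+\ell_{\rms}\sqrt\kappa+J'\delta_{\max}\kappa/M)$. Since $\ell_i\le8(\tau_i+\delta_i)$, restarting $\lceil\log_2\frac1\varepsilon\rceil$ times proves the theorem.\qed

\end{document}
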